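# OPTIMAL BUNDLES AND PROJECTIONS FROM THE SECOND CONJUGATE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal unions of $l$ subspaces of dimension at most $n$ are known to exist, for countable data with vanishing tails, in every Banach space that is $1$-complemented in its bidual. We prove a local converse in arbitrary real Banach spaces. If optimal bundles always exist in $F$ for the mixed $\ell_1(\ell_\infty)$ error norm, then for each separable $G\subset F$ and each $n$-dimensional $W\subset F^{**}$ there are operators $G+W\to F$ that fix $G$ and have norm arbitrarily close to $1$. Conversely, such operators of norm $1$ give existence for every monotone error norm. For separable $F$, the least squares error can replace the mixed norm.

It follows that optimal bundles exist for all monotone norms in $C(K)$ exactly when $K$ is an F-space, in a separable Banach lattice exactly when it does not contain $c_0$, and in a separable space without $\ell_1$ exactly when it is isometric to a conjugate space. For every $n$ we also renorm $\ell_1$ so that existence holds in dimension $n$ but fails for a finite set in dimension $n+1$.

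*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 41A46, 46B10, 46B20.

*Key words and phrases.* Optimal bundles, norm one projections, conjugate spaces, Simons' inequality.

## 1. Introduction

Aldroubi, Cabrelli and Molter [2] studied the problem of fitting a union of subspaces to finitely many vectors of a Hilbert space by least squares. Cuenya, Levis and Rodriguez [7] posed it for countable data in a normed space, in the following form.

Let $F$ be a real Banach space, which we take to be infinite dimensional and regard as a subspace of $F^{**}$. For $n,l\geq1$, let $\Pi_n(F)$ be the family of subspaces of dimension at most $n$. A *bundle* is an element $\mathbf V=(V_1,\dots,V_l)$ of $\mathcal B_{l,n}(F)=\Pi_n(F)^l$, and we put $d(f,\mathbf V)=\min_j d(f,V_j)$.

Let $\rho:\mathbb R^{\mathbb N}\to[0,\infty]$ be a monotone norm, so that $\rho(x)\le\rho(y)$ whenever $|x_k|\le|y_k|$ for all $k$. A sequence of data $Y=(f_k)$ in $F$, with zeros and repetitions allowed, belongs to $\Lambda_0(F)$ if
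$$\rho\big((\|f_k\|)_k\big)<\infty\quad\text{and}\quad \lim_{N\to\infty}\rho(0,\dots,0,\|f_{N+1}\|,\|f_{N+2}\|,\dots)=0.$$
Its *deviation* from $\mathbf V$ and its *diameter* are
$$E(Y,\mathbf V)=\rho\big((d(f_k,\mathbf V))_k\big),\qquad E_F(Y)=\inf_{\mathbf V\in\mathcal B_{l,n}(F)}E(Y,\mathbf V).$$
A bundle attaining the infimum is *optimal*. We say that $F$ has *property $O(l,n,\rho)$* if every $Y\in\Lambda_0(F)$ has an optimal bundle in $\mathcal B_{l,n}(F)$.

By [7, Theorems 2.3 and 2.7], all these properties hold in conjugate spaces and, more generally, when there is a norm one projection of $F^{**}$ onto $F$. That paper sought existence theorems under the weakest possible assumptions on the space. The purpose of the present one is to find how much of the projection hypothesis is necessary. The answer involves the following local form of it.

**Definition 1.1.** Let $\lambda\ge1$. The space $F$ has *property $P_n(\lambda)$* if, for every separable subspace $G\subset F$ and every $W\in\Pi_n(F^{**})$, there is a linear map $T:W\to F$ such that
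$$\|y+Tw\|\le\lambda\|y+w\|,\qquad y\in G,\ w\in W.$$

For separable $F$ this says that each $F+W$ admits a projection onto $F$ of norm at most $\lambda$.

We write $\rho_p$ for the $p$-norm. We also fix a partition of $\mathbb N$ into infinite sets $I_1,I_2,\dots$ and define the mixed norm
$$\rho_*(x)=\sum_j\sup_{k\in I_j}|x_k|.$$
Let $Y_j\subset F$ be finite sets with $\sum_j\max_{f\in Y_j}\|f\|<\infty$. Placing $Y_j$ in the block $I_j$ and filling with zeros gives data $Y\in\Lambda_0(F)$ for $\rho_*$, with
$$E(Y,\mathbf V)=\sum_j\max_{f\in Y_j}d(f,\mathbf V).\tag{1.1}$$

Our main result is that, for every $F$, $l$ and $n$,
$$P_n(1)\ \Longrightarrow\ O(l,n,\rho)\text{ for all }\rho\ \Longrightarrow\ O(l,n,\rho_*)\ \Longrightarrow\ P_n(\lambda)\text{ for all }\lambda>1.$$
The substance is in the last implication. If $F$ is separable, it also holds with any one $\rho_p$, $1\le p<\infty$, in place of $\rho_*$.

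Existence proofs by projection from $F^{**}$ go back to Garkavi [8]. In Hilbert spaces, Aldroubi and Tessera [3] characterized the families of subspaces in which finite data always have a best fit. For approximation by points, Veselý [18] characterized the existence of generalized centers of finite sets by intersections of balls. Graf, Luschgy and Pagès [11] gave sufficient conditions for optimal quantizers, with counterexamples in $c_0$ and $C[0,1]$. For separable spaces, $P_1(1)$ is the finite-infinite intersection property of [10, 5]. We know of no earlier general converse for subspaces or bundles in Banach spaces.

The model for our theorem is James' characterization of weak compactness [12], and the first step of the proof adapts arguments of James, Simons [17] and Godefroy [9]. Two further difficulties belong to bundles: the problem is not convex, and distances to a subspace give information only about a quotient of $F$. We handle the first by linearizing at a fixed bundle and the second by averaging over many quotients.

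Section 2 contains the main theorem. In Section 3 we obtain an exact equivalence with $P_n(1)$ after adding a finite dimensional summand to $F$. Section 4 characterizes existence in three classes of spaces. In Section 5 we show that existence really depends on $n$ and that, for $p$-norms, neither end of the chain above is equivalent to it.

## 2. Existence of optimal bundles and projections

We begin with two known tools.

**Lemma 2.1.** *Let $\mathbf W\in\mathcal B_{l,n}(F^{**})$. For each finite $D\subset F$ and $\eta>0$ there is $\mathbf V\in\mathcal B_{l,n}(F)$ with $d(f,\mathbf V)\le(1+\eta)d(f,\mathbf W)$ for $f\in D$. Consequently $E_F(Y)\le E(Y,\mathbf W)$ for $Y\in\Lambda_0(F)$.*

*Proof.* The principle of local reflexivity [1] gives an operator $T$ from the span of $D,W_1,\dots,W_l$ into $F$ that fixes $D$ and has norm at most $1+\eta$. Take $V_j=T(W_j)$. For the last assertion, use $D=\{f_1,\dots,f_N\}$ and the bound $d(f_k,\mathbf V)\le\|f_k\|$ for $k>N$. □

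**Lemma 2.2** (Simons [17]). *Let $(u_m)$ be a uniformly bounded sequence of real functions on a set $\mathcal S$. Suppose that $\sum_m\theta_mu_m$ attains its infimum whenever $\theta_m\ge0$ and $\sum_m\theta_m=1$. Then*
$$\inf_{\mathcal S}\ \liminf_m u_m\le\sup\big\{\inf_{\mathcal S}u:\ u\in\operatorname{conv}\{u_m\}\big\}.$$

We can now state the main theorem.

**Theorem 2.3.** *Let $F$ be a Banach space and let $l,n\ge1$.*

*(a) If $F$ has $P_n(1)$, then it has $O(l,n,\rho)$ for every monotone norm $\rho$.*

*(b) Suppose that $F$ has $O(l,n,\rho_*)$, or that $F$ is separable and has $O(l,n,\rho_p)$ for some $1\le p<\infty$. Then $F$ has $P_n(\lambda)$ for every $\lambda>1$.*

The proof of (b) rests on two lemmas. By a *random bundle* we mean a random element of $\mathcal B_{l,n}(F)$ taking finitely many values.

**Lemma 2.4.** *Assume either hypothesis of Theorem 2.3 (b). Let $G\subset F$ be a separable subspace, $\mathbf W\in\mathcal B_{l,n}(F^{**})$ and $0<\delta<1$. There is a random bundle $\mathbf V$ such that*
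$$\mathbb E\,d(f,\mathbf V)\le d(f,\mathbf W)+\delta\|f\|,\qquad f\in G.\tag{2.1}$$

*Proof.* We may assume $G\neq\{0\}$. It suffices to obtain (2.1) on a sequence $(h_k)$ dense in the unit sphere of $G$. Infima in this proof are over $\mathcal B_{l,n}(F)$.

*The norm $\rho_*$.* Put $\eta=\delta/3$, $\tau_k=d(h_k,\mathbf W)+\eta$ and
$$b_m(\mathbf V)=\max_{k\le m}\frac{d(h_k,\mathbf V)}{\tau_k}.$$
Then $0\le b_m\le b_{m+1}\le1/\eta$, and $\inf b_m\le1$ by Lemma 2.1.

We choose $m_1<m_2<\cdots$ inductively. Given $m_1,\dots,m_j$, where $j\ge0$, set
$$\Phi_j=\sum_{i\le j}2^{-i}b_{m_i},\qquad M_j=\sup_m\,\inf\,(\Phi_j+2^{-j}b_m),$$
and take $m_{j+1}$ so large that
$$\inf\,(\Phi_j+2^{-j}b_{m_{j+1}})\ge M_j-\eta\,4^{-j-1}.\tag{2.2}$$
The functions $\Phi_j$ converge uniformly to a function $\Phi$. For $i>j$ we have $\Phi_i\le\Phi_j+2^{-j}b_{m_i}$, so $\inf\Phi\le M_j$ for every $j$.

The function $\Phi$ has the form (1.1), with $Y_j=\{2^{-j}h_k/\tau_k:k\le m_j\}$. Hence it has a minimizer $\mathbf V$. The numbers $\beta_j=b_{m_j}(\mathbf V)$ are nondecreasing, so (2.2) gives
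$$\Phi_j(\mathbf V)+2^{-j-1}(\beta_{j+1}+\beta_{j+2})\le\Phi(\mathbf V)\le M_j\le\Phi_j(\mathbf V)+2^{-j}\beta_{j+1}+\eta\,4^{-j-1}.$$
Thus $\beta_{j+2}-\beta_{j+1}\le\eta\,2^{-j-1}$ for $j\ge0$. Also $\beta_1\le\Phi(\mathbf V)\le M_0\le1$. Therefore $\beta_j\le1+\eta$ for all $j$, and
$$d(h_k,\mathbf V)\le(1+\eta)\tau_k\le d(h_k,\mathbf W)+\delta,\qquad k\in\mathbb N.$$
In this case a single bundle satisfies (2.1).

*The norm $\rho_p$, with $F$ separable.* Define $a_{\mathbf V}\in\ell_\infty$ by
$$a_{\mathbf V}(k)=d(h_k,\mathbf V)^p-d(h_k,\mathbf W)^p.$$
These vectors form a bounded, norm separable set. Indeed, best approximations to unit vectors have norm at most $2$. Hence, on linearly independent tuples, the map $(v_1,\dots,v_m)\mapsto\big(d(h_k,\operatorname{span}\{v_i\})\big)_k$ is continuous into $\ell_\infty$. Let $(a_i)$ be a dense sequence in this set.

Put $\alpha=\delta^p$, and suppose that every convex combination $a$ of the $a_i$ has $\sup_k a(k)>\alpha$. Then for each $m$ there is a finitely supported probability $\mu_m$ on $\mathbb N$ with
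$$\langle\mu_m,a_i\rangle>\alpha,\qquad i\le m.$$
Otherwise the convex set of vectors $(\langle\mu,a_i\rangle)_{i\le m}$ would miss $(\alpha,\infty)^m$. Separating these two sets would give a convex combination of $a_1,\dots,a_m$ bounded above by $\alpha$.

Let $u_m(\mathbf V)=\langle\mu_m,a_{\mathbf V}\rangle$. By density, $\liminf_m u_m\ge\alpha$ everywhere. If $\mu=\sum\theta_m\mu_m$ is a countable convex combination, then $Y=(\mu(k)^{1/p}h_k)$ belongs to $\Lambda_0(F)$ and
$$\sum_m\theta_mu_m(\mathbf V)=E(Y,\mathbf V)^p-E(Y,\mathbf W)^p.$$
This function attains its infimum by hypothesis, and the infimum is at most $0$ by Lemma 2.1. Lemma 2.2 now gives $\alpha\le0$, a contradiction.

So some random bundle satisfies $\mathbb E\,d(h_k,\mathbf V)^p\le d(h_k,\mathbf W)^p+\delta^p$ for all $k$. Jensen's inequality gives (2.1). □

The next lemma turns bundles into linear maps. We write $|\cdot|$ for the Euclidean norm.

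**Lemma 2.5.** *Assume either hypothesis of Theorem 2.3 (b). Let $G\subset F$ be a separable subspace, let $U\subset F$ have dimension $n$, let $S:\mathbb R^n\to F^{**}$ be linear, and let $R,\eta>0$. There is a linear map $X:\mathbb R^n\to F$ such that*
$$d(y+Xa,U)\le\|y+Sa\|+\eta,\qquad y\in G,\ \|y\|\le R,\ |a|=1.\tag{2.3}$$

*Proof.* Choose linear maps $J_1,\dots,J_l:\mathbb R^n\to F$ with $J_1(\mathbb R^n)=U$ and
$$\Big\|\sum_jJ_ja_j\Big\|\ge2\max_j|a_j|.$$
Enlarge $G$ to contain their ranges. Fix a set $D$ of $l(n-1)+1$ unit vectors in $\mathbb R^n$, any $n$ of which are linearly independent. Below, $t>0$ is small and $C$ denotes constants depending only on $D$, $S$, $R$ and the $J_j$.

Apply Lemma 2.4 with $\delta=t^2$ to
$$\mathbf W=\big((J_1+tS)(\mathbb R^n),J_2(\mathbb R^n),\dots,J_l(\mathbb R^n)\big).$$
The resulting random bundle satisfies $\mathbb E\sum_j\sum_{a\in D}d(J_ja,\mathbf V)\le Ct$. Let $\Omega$ be the event that this sum is at most $t^{3/4}$. By Markov's inequality,
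$$\mathbb P(\Omega)\ge1-Ct^{1/4}.\tag{2.4}$$

Fix a value of $\mathbf V$ on $\Omega$. For each $j$, the pigeonhole principle gives $n$ vectors $a\in D$ whose images $J_ja$ lie within $t^{3/4}$ of one component $V_{\sigma(j)}$. These vectors form a basis of $\mathbb R^n$. Sending them to the corresponding nearest points defines a linear map
$$L_j:\mathbb R^n\to V_{\sigma(j)},\qquad\|L_j-J_j\|\le Ct^{3/4}.$$
For small $t$ it follows that
$$\Big\|\sum_jL_ja_j\Big\|\ge\max_j|a_j|.\tag{2.5}$$
The ranges of the $L_j$ are therefore distinct and $n$-dimensional, so they are exactly the $l$ components of $\mathbf V$. Put $X_{\mathbf V}=(L_1-J_1)/t$.

Let $y$ and $a$ be as in (2.3), and let $f=J_1a-ty\in G$. Then $\|f-L_1a\|\le Ct^{3/4}$. By (2.5), $d(f,L_j(\mathbb R^n))\ge1-Ct^{3/4}$ for $j\ge2$. Hence, for small $t$, we have $d(f,\mathbf V)=\|f-L_1b\|$ for some $b$, and
$$|a-b|\le\|L_1(a-b)\|\le2\|f-L_1a\|\le Ct^{3/4}.$$
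In the identity
$$f-L_1b=J_1(a-b)-t(y+X_{\mathbf V}a)+(L_1-J_1)(a-b),$$
the first term on the right lies in $U$ and the last has norm at most $Ct^{3/2}$. So on $\Omega$,
$$t\,d(y+X_{\mathbf V}a,U)\le d(f,\mathbf V)+Ct^{3/2}.$$
On the other hand, $d(f,\mathbf W)\le t\|y+Sa\|$.

Let $X=\mathbb E(X_{\mathbf V}\mid\Omega)$, which does not depend on $y$ or $a$. The convexity of $d(\cdot,U)$ and (2.1) yield
$$\mathbb P(\Omega)\,d(y+Xa,U)\le\|y+Sa\|+Ct^{1/2}.$$
Since $\|y+Sa\|\le R+\|S\|$, estimate (2.4) gives (2.3) for small $t$. □

*Proof of Theorem 2.3.* (a) Let $Y\in\Lambda_0(F)$. By [7, Theorem 2.3], $Y$ has an optimal bundle $\mathbf W$ in the conjugate space $F^{**}$. Apply $P_n(1)$ to $G=\operatorname{span}Y$ and each $W_j$, obtaining maps $T_j$. The bundle $\mathbf V=(T_1(W_1),\dots,T_l(W_l))$ satisfies $d(f_k,\mathbf V)\le d(f_k,\mathbf W)$ for all $k$. Hence $E(Y,\mathbf V)\le E_{F^{**}}(Y)\le E_F(Y)$.

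(b) Fix $G$, $W$ and $\varepsilon>0$. We may assume that $W\cap F=\{0\}$. In general, add $W\cap F$ to $G$, let $T$ be the identity on it, and work with a complement of it in $W$. We may also assume $m=\dim W\ge1$.

Choose a linear map $S:\mathbb R^n\to W$ whose restriction to $\mathbb R^m\subset\mathbb R^n$ is bijective. With $(e_i)$ the canonical basis, put
$$\gamma=\min_{a\in\mathbb R^m,\,|a|=1}d(Sa,F)>0,\qquad K=\sum_{i=1}^n(\|Se_i\|+1),\qquad R=K+\frac{2K}{\varepsilon}.$$
Take $0<\eta\le1$ and $N\in\mathbb N$ with $\eta+4(R+K)N^{-1/2}\le\varepsilon\gamma$.

By Dvoretzky's theorem [1], $F$ has an $nN$-dimensional subspace carrying a Euclidean norm with $|u|\le\|u\|\le2|u|$. Split it into mutually orthogonal $n$-dimensional subspaces $U_1,\dots,U_N$. If $\varphi\in F^*$ and $\|\varphi\|\le1$, then $\sum_s\|\varphi|_{U_s}\|^2\le4$. Therefore
$$\frac1N\sum_{s=1}^N\|\varphi|_{U_s}\|\le2N^{-1/2}.\tag{2.6}$$
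A best approximation to $z\in F$ from $U_s$ has norm at most $2\|z\|$, so
$$\varphi(z)\le d(z,U_s)+2\|z\|\,\|\varphi|_{U_s}\|.\tag{2.7}$$

Let $X_s$ be given by Lemma 2.5 for $U=U_s$. Taking $y=0$ gives $d(X_se_i,U_s)\le\|Se_i\|+1$. Subtracting a $U_s$-valued linear map does not affect (2.3), so we can arrange that $\|X_s\|\le K$. Put $X=N^{-1}\sum_sX_s$.

Let $y\in G$ and $a\in\mathbb R^m$ with $|a|=1$. If $\|y\|\le R$, choose $\varphi$ norming $y+Xa$, apply (2.7) to $z=y+X_sa$, and average over $s$. By (2.3) and (2.6),
$$\|y+Xa\|\le\|y+Sa\|+\eta+4(R+K)N^{-1/2}\le(1+\varepsilon)\|y+Sa\|.$$
If $\|y\|>R$, then $\|y+Sa\|\ge2K/\varepsilon$, and
$$\|y+Xa\|\le\|y+Sa\|+2K\le(1+\varepsilon)\|y+Sa\|.$$
By homogeneity, the map $T(Sa)=Xa$, $a\in\mathbb R^m$, satisfies Definition 1.1 with $\lambda=1+\varepsilon$. □

## 3. Optimal subspaces in $\ell_1$-sums

In the presence of a finite dimensional $\ell_1$-summand, the linearization is exact.

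**Lemma 3.1.** *Let $\dim A=n$ and let $V\in\Pi_n(A\oplus_1B)$ satisfy $d(a,V)\le\|a\|/2$ for all $a\in A$. Then $V$ is the graph of a linear map $X:A\to B$, and*
$$d((a,y),V)=\|y-Xa\|,\qquad a\in A,\ y\in B.$$

*Proof.* If the coordinate projection of $V$ into $A$ were not onto, some unit vector of $A$ would be at distance $1$ from $V$. So $V$ is the graph of some $X$.

Take a unit vector $a$ with $\|Xa\|=\|X\|$, and then $b\in A$ with $\|a-b\|+\|Xb\|\le1/2$. Writing $u=\|a-b\|$, we get $u+(1-u)\|X\|\le1/2$, whence $\|X\|\le1$. Consequently $\|a-b\|+\|y-Xb\|\ge\|y-Xa\|$ for all $a,b,y$, with equality when $b=a$. □

**Theorem 3.2.** *For a Banach space $F$, let $F'=\ell_1^{n+1}\oplus_1F$. The following are equivalent.*

*(a) $F$ has $P_n(1)$.*

*(b) $F'$ has $O(l,n,\rho)$ for every $l$ and every monotone norm $\rho$.*

*(c) $F'$ has $O(1,n,\rho_*)$.*

*Proof.* Property $P_n(1)$ passes from $F$ to $F'$ by applying $T$ in the last coordinate. So (a) implies (b) by Theorem 2.3, and (b) contains (c).

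Assume (c), and write $F'=A\oplus_1\mathbb R\oplus_1F$ with $A=\ell_1^n$. Let $G\ne\{0\}$ and $W$ be as in Definition 1.1. Choose a linear surjection $S:A\to W$ with $\|S\|\le1/2$. Take a dense sequence $(a_k,y_k)$ in $A\times G$ with $r_k=\|y_k-Sa_k\|>0$, and put $f_k=(a_k,0,y_k)/r_k$. Choose $\theta_k>0$ with $\sum\theta_k=1$ and $\sum\theta_k\|f_k\|<\infty$. Form data $Y$ as in (1.1) from the sets
$$Y_k=\{\theta_ke_1,\dots,\theta_ke_{n+1},\theta_kf_k\}.$$

Every $V\in\Pi_n(F')$ is annihilated by a norm one functional depending only on the first $n+1$ coordinates. Thus $\max_id(e_i,V)=1$, and
$$E(Y,V)=\sum_k\theta_k\max\{1,d(f_k,V)\}.$$
The deviation of $Y$ from $\{(a,0,Sa):a\in A\}\subset(F')^{**}$ is at most $1$. By Lemma 2.1, an optimal $V$ therefore has $d(f_k,V)\le1$ for all $k$. By density,
$$d((a,0,y),V)\le\|y-Sa\|,\qquad a\in A,\ y\in G.$$

Taking $y=0$ shows that Lemma 3.1 applies. So $V$ is the graph of a map $(X_0,X_1):A\to\mathbb R\oplus_1F$, and $\|y-X_1a\|\le\|y-Sa\|$. In particular $X_1$ vanishes on $\ker S$, and $T(Sa)=X_1a$ is the required map. □

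## 4. Existence of optimal bundles in some classes of spaces

In this section $l$ and $n$ are arbitrary but fixed. A compact Hausdorff space is an *F-space* if disjoint cozero sets in it have disjoint closures.

**Theorem 4.1.** *For an infinite compact Hausdorff space $K$, the following are equivalent.*

*(a) $C(K)$ has $O(l,n,\rho)$ for every monotone norm $\rho$.*

*(b) $C(K)$ has $O(l,n,\rho_*)$.*

*(c) $K$ is an F-space.*

*Proof.* Clearly (a) implies (b). Assume (b). Two disjoint cozero sets can be written as $\{g>0\}$ and $\{g<0\}$ with $g\in C(K)$. Let $g_k=\max\{-1,\min\{1,kg\}\}$, and regard $w=\operatorname{sign}g$ as an element of $C(K)^{**}$. Then $\|w-2g_k\|\le1$. By $P_n(3/2)$ there is $x\in C(K)$ with $\|x-2g_k\|\le3/2$ for all $k$. Hence $x\ge1/2$ on $\{g>0\}$ and $x\le-1/2$ on $\{g<0\}$, which proves (c).

If (c) holds, every operator into $C(K)$ from a subspace of a separable space extends to that space with the same norm [4, Chapter 2]. Extending the inclusion of $G$ to $G+W$ gives $P_n(1)$, and (a) follows. □

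**Example 4.2.** The space $\ell_\infty/c_0=C(\beta\mathbb N\setminus\mathbb N)$ has all the properties $O(l,n,\rho)$. It is not injective (see [4]), so it is not complemented in its bidual by a projection of any norm.

**Theorem 4.3.** *Let $F$ be separable and let $\rho$ be $\rho_*$ or $\rho_p$, $1\le p<\infty$. If $F$ has $O(l,n,\rho)$, it contains no isomorphic copy of $c_0$. Conversely, a Banach lattice without copies of $c_0$ has optimal bundles for all monotone norms and all data in $\Lambda_0$.*

*Proof.* Suppose that $F$ contains $c_0$. By James' distortion theorem [14, Proposition 2.e.3], there are $g_k\in F$ with
$$\tfrac34\max|a_k|\le\Big\|\sum a_kg_k\Big\|\le\max|a_k|.$$
Take biorthogonal functionals $\varphi_k\in F^*$ of norm at most $4/3$. Passing to a subsequence, we may assume that they converge weak*.

Let $w$ be a weak* cluster point of the partial sums of $\sum(-1)^kg_k$. Then $\|w-2(-1)^kg_k\|\le1$. Property $P_n(4/3)$ gives $x\in F$ with $\|x-2(-1)^kg_k\|\le4/3$ for all $k$. Thus $(-1)^k\varphi_k(x)\ge2/9$, contradicting the convergence of $\varphi_k(x)$.

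A Banach lattice without copies of $c_0$ is a projection band in its bidual [15, Theorem 1.c.4], so it has $P_n(1)$. □

For separable spaces without $\ell_1$, the gap between $\lambda=1$ and $\lambda>1$ disappears.

**Lemma 4.4.** *If $F$ is separable, contains no isomorphic copy of $\ell_1$, and has $P_1(\lambda)$ for all $\lambda>1$, then it has $P_1(1)$.*

*Proof.* For $w\in F^{**}$ put $\tau_w(y)=\|y+w\|$, $y\in F$. The sets $\{z:\tau_z\le\tau_w\}$ are nonempty and weak* compact. By Zorn's lemma, each $\tau_w$ majorizes a minimal function $\tau_z$. It suffices to show that $z\in F$. Suppose instead that $\gamma=d(z,F)>0$.

By hypothesis there is a bounded sequence $(x_k)$ in $F$ with
$$\|y+ax_k\|\le(1+2^{-k})\|y+az\|,\qquad y\in F,\ a\in\mathbb R.\tag{4.1}$$
Any weak* cluster point $z'$ of any subsequence satisfies $\tau_{z'}\le\tau_z$, hence $\tau_{z'}=\tau_z$. By weak* lower semicontinuity of the norm, $\|y+ax_k\|\to\|y+az\|$ for all $y$ and $a$. The convergence is uniform on compact sets. Passing to a subsequence, which preserves (4.1), we obtain
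$$\|y+az\|\le(1+2^{-m})\|y+ax_m\|,\qquad y\in\operatorname{span}\{x_1,\dots,x_{m-1}\}.\tag{4.2}$$

Consider a finite sum $\sum a_ix_i$ with $\sum a_i=0$ and $s=\frac12\sum|a_i|>0$. Let $a_m$ be its last nonzero coefficient. If an earlier coefficient has the same sign, let $k$ be the largest such index and replace $a_mx_m$ by $a_mx_k$. By (4.1) and (4.2), the norm increases by a factor of at most $(1+2^{-k})(1+2^{-m})$.

Repeat this operation as long as possible. Each index occurs at most once as $m$ and at most once as $k$, so the total factor is at most $e^2$. When the process stops, the last coefficient is the only one of its sign, and so equals $\pm s$. By (4.2) the final vector has norm at least $s\gamma/2$. Therefore
$$\Big\|\sum a_ix_i\Big\|\ge\frac{\gamma}{4e^2}\sum|a_i|.$$
So $(x_i-x_1)_{i\ge2}$ is equivalent to the basis of $\ell_1$, a contradiction. □

This gives an exact converse of [7, Corollary 2.4] in this class.

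**Theorem 4.5.** *Let $F$ be separable and contain no isomorphic copy of $\ell_1$, and let $1\le p<\infty$. The following are equivalent.*

*(a) $F$ has $O(l,n,\rho_p)$.*

*(b) $F$ is isometric to a conjugate space.*

*(c) $F$ has $O(l',n',\rho)$ for all $l'$, $n'$ and all monotone norms $\rho$.*

*Proof.* By [7], (b) implies (c), and (c) contains (a). If (a) holds, Theorem 2.3 and Lemma 4.4 give $P_1(1)$. The passage from there to (b) is a theorem of Godefroy and Kalton [10], whose separable case we recall.

Let $M=\{u\in F^{**}:\|y+u\|\ge\|y\|\text{ for all }y\in F\}$. Property $P_1(1)$ says that $F^{**}=F+M$. By the Hahn–Banach theorem, $u\in M$ exactly when $B_{F^*}\cap\ker u$ is weak* dense in the unit ball $B_{F^*}$.

Each $u\in F^{**}$ is of the first Baire class on that ball [16], so its zero set is a $G_\delta$. By Baire's theorem, $M$ is a weak* sequentially closed linear subspace. Weak* closures of bounded subsets of $F^{**}$ are sequential closures [6], so $M$ is weak* closed by the Krein–Šmulian theorem. The quotient map is then an isometry of $F$ onto the conjugate space $F^{**}/M$. □

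## 5. Dependence on the dimension and sharpness

The characterizations in Section 4 do not involve $n$. In general the dimension matters. The next construction is in the spirit of Lindenstrauss' example [13] of a subspace that is $1$-complemented in each intermediate one-dimensional extension but not in the whole space.

**Theorem 5.1.** *For each $n\ge1$ there is a Banach space $F$ isomorphic to $\ell_1$ with the following properties.*

*(a) $F$ has $P_n(1)$, and hence $O(l,m,\rho)$ for all $m\le n$, all $l$ and all monotone norms $\rho$.*

*(b) For each $\lambda>1$ there is a projection of $F^{**}$ onto $F$ of norm at most $\lambda$.*

*(c) Some set of $5(n+2)$ points of $F$ has no optimal subspace in $\Pi_{n+1}(F)$ for any of the norms $\rho_p$, $1\le p\le\infty$.*

*Proof.* Let $A$ be Euclidean $\mathbb R^{n+1}$. Let $v_0,\dots,v_{n+1}$ be the unit vertices of a regular simplex, so that $\sum v_j=0$. For a hyperplane $H$ through $0$, with orthogonal projection $P_H$, put
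$$r(H)=\min_{z\in A}\max_j|P_Hv_j-z|.$$
The vertices lying in $H$ are linearly independent, so some $z$ has inner product $1$ with each of them. The other vertices have $|P_Hv_j|<1$. A small positive multiple of $z$ then shows that $r(H)<1$. By continuity and compactness, there is $r\in(0,1)$ with $r(H)\le r$ for all $H$.

Define a norm on $A\times\mathbb R$ by
$$\nu(e,t)=\max\Big\{|e|,\ r^{-1}\max_j|\langle e,v_j\rangle-t|\Big\}.$$
If $z_H$ attains $r(H)$, then
$$\nu(e,\langle e,z_H\rangle)=|e|,\qquad e\in H.\tag{5.1}$$
On the other hand,
$$\nu(v_j,t)\le1\quad\text{implies}\quad t\ge1-r>0.\tag{5.2}$$

Choose $0<c_i<1$ with $c_1=\dots=c_5=1/2$ and $c_i\to1$. Set
$$Z=(A\times\mathbb R,\nu)\oplus_1\ell_1(A),\qquad Q(e,t,x)=e+\sum_ic_ix_i.$$
Then $Q:Z\to A$ has norm $1$. Let $B=\ker Q$ and $F=A\oplus_1B$, a space isomorphic to $\ell_1$. We write $[e]_i\in Z$ for the vector with $e$ in the $i$-th coordinate of $\ell_1(A)$ and zeros elsewhere.

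It suffices to prove (a) and (b) for $B$. The standard decomposition $\ell_1(A)^{**}=\ell_1(A)\oplus_1c_0(A)^\perp$ gives $Z^{**}=Z\oplus_1Z_s$, where $Z_s=c_0(A)^\perp$. Also $B^{**}=\ker Q^{**}$. For $w=z+s\in B^{**}$, put $e(w)=Q^{**}s=-Qz$. Then $|e(w)|\le\|s\|$.

(a) If $W\in\Pi_n(B^{**})$, then $e(W)$ lies in a hyperplane $H$. Define
$$Tw=z+\big(e(w),\langle e(w),z_H\rangle,0\big)\in B.$$
By (5.1), $\|y+Tw\|\le\|y+z\|+\|s\|=\|y+w\|$ for all $y\in B$.

(b) The map $w\mapsto z+[e(w)/c_i]_i$ is a projection onto $B$ of norm at most $1/c_i$.

(c) Define $X_i:A\to B$ by $X_ia=(-a,0,0)+[a/c_i]_i$. For small $\theta>0$, consider the points
$$f_{ji}=(v_j,\theta X_iv_j),\qquad0\le j\le n+1,\quad1\le i\le5.$$
For $k>5$, each of them is within $\theta(2+1/c_k)$ of the graph of $\theta X_k$, and this bound tends to $3\theta$. Suppose that $V\in\Pi_{n+1}(F)$ is optimal for some $\rho_p$. Comparing the arithmetic mean of the distances with their $p$-mean gives
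$$\sum_{j,i}d(f_{ji},V)\le15(n+2)\theta.\tag{5.3}$$
Thus $d(v_j,V)\le C\theta$, with $C$ independent of $V$, $p$ and $\theta$. Since the $v_j$ span $A$, we can fix $\theta$ in advance so that Lemma 3.1 applies. Then $V$ is the graph of a map $\theta X$, and $d(f_{ji},V)=\theta\|X_iv_j-Xv_j\|$.

Fix $j$. Write $Xv_j=(-v_j,0,0)+(e,t_j,x)$, so that $Q(e,t_j,x)=v_j$. Put
$$\beta=\sum_{i\le5}|x_i|,\qquad\sigma=\nu(e,t_j)+\sum_{i>5}|x_i|.$$
Then
$$1\le|e|+\frac\beta2+\sum_{i>5}c_i|x_i|\le\sigma+\frac\beta2,\tag{5.4}$$
and consequently
$$\sum_{i\le5}\|X_iv_j-Xv_j\|=\sum_{i\le5}\big(|2v_j-x_i|+\beta-|x_i|+\sigma\big)\ge10+3\beta+5\sigma\ge15+\frac\beta2.$$
By (5.3), for every $j$ we must have $\beta=0$ and $\sigma=1$. Since $c_i<1$, (5.4) forces $x=0$. Hence $e=v_j$, and $t_j>0$ by (5.2). But $X$ is linear and $\sum v_j=0$, so $\sum t_j=0$. This is a contradiction. □

Parts (b) and (c) show that the necessary condition of Theorem 2.3 is not sufficient. The last example shows that, for $p$-norms, its conclusion cannot be strengthened to $P_n(1)$.

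**Example 5.2.** Let $0<c_i<1$ with $\sum(1-c_i)<2$, and let $F=\ker c\subset\ell_1$, where $c(x)=\sum c_ix_i$. Then $F$ fails $P_1(1)$, but has $O(l,n,\rho_p)$ for all $l$, $n$ and $1\le p<\infty$.

Indeed, $F^{**}$ consists of the sums $x+s$ with $x\in\ell_1$, $s\in c_0^\perp$ and $c(x)+s(c)=0$, normed by $\|x\|+\|s\|$. Let $s$ be a weak* cluster point of the unit vectors $e_i$, and take $x$ with $c(x)=-1$. Suppose that $h\in F$ satisfies $\|y-h\|\le\|y-x-s\|$ for all $y\in F$. Taking $y=x+e_i/c_i$ and letting $i\to\infty$ gives $\|x-h\|\le1$. This is impossible, because $|c(x-h)|=1$ and $c$ does not attain its norm.

Now let $Y=(f_k)$ be $p$-summable, and let $\mathbf W$ be an optimal bundle for $Y$ in $F^{**}$. Let $g_k=x_k+s_k$ be a nearest point to $f_k$ in $\bigcup_jW_j$. Put
$$r_k=f_k-x_k,\qquad q_k=s_k(c)=c(r_k),\qquad m_k=\|f_k-g_k\|^{p-1}|q_k|,$$
with $m_k=0$ if $q_k=0$. Since $|q_k|\le\|s_k\|\le\|f_k-g_k\|$, the sum $\sum m_k$ is finite.

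For fixed $i$ and $0\le t\le1$, the linear map
$$T_t(x+s)=x+t\,s(c)e_i+(1-tc_i)s$$
takes $F^{**}$ into itself. So $\sum_k\|f_k-T_tg_k\|^p$ is smallest at $t=0$. Let $D_i=\{k:q_kr_k(i)>0\}$. The right derivative of $\|f_k-T_tg_k\|$ at $0$ is at most $(1-c_i-2\chi_{D_i}(k))|q_k|$. By dominated convergence,
$$2\sum_{k\in D_i}m_k\le(1-c_i)\sum_km_k.$$
Every $k$ with $q_k\ne0$ lies in some $D_i$, because $q_k=c(r_k)$. Summing over $i$ and using $\sum(1-c_i)<2$ gives $\sum m_k=0$. Thus every $q_k$ vanishes and every $x_k$ lies in $F$.

The spaces $V_j=\operatorname{span}\{x_k:g_k\in W_j\}$ have dimension at most $n$, and $d(f_k,\mathbf V)\le\|r_k\|\le d(f_k,\mathbf W)$. Hence $\mathbf V$ is optimal.

**Remark 5.3.** We have not decided whether $O(l,n,\rho)$ for *all* monotone norms implies $P_n(1)$ in an arbitrary Banach space, that is, whether the summand in Theorem 3.2 can be dropped. It can be dropped in the three classes treated in Section 4.

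## References

1. F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.
2. A. Aldroubi, C. Cabrelli and U. Molter, *Optimal non-linear models for sparsity and sampling*, J. Fourier Anal. Appl. **14** (2008), 793–812.
3. A. Aldroubi and R. Tessera, *On the existence of optimal unions of subspaces for data modeling and clustering*, Found. Comput. Math. **11** (2011), 363–379.
4. A. Avilés, F. Cabello Sánchez, J. M. F. Castillo, M. González and Y. Moreno, *Separably Injective Banach Spaces*, Lecture Notes in Math. 2132, Springer, 2016.
5. P. Bandyopadhyay and S. Dutta, *Almost constrained subspaces of Banach spaces*, Proc. Amer. Math. Soc. **132** (2004), 107–115.
6. J. Bourgain, D. H. Fremlin and M. Talagrand, *Pointwise compact sets of Baire-measurable functions*, Amer. J. Math. **100** (1978), 845–886.
7. H. H. Cuenya, F. E. Levis and C. N. Rodriguez, *Optimal bundles in normed spaces*, Ann. Funct. Anal. **4** (2013), no. 2, 87–96.
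8. A. L. Garkavi, *On the best net and best section of a set in a normed space*, Izv. Akad. Nauk SSSR **26** (1962), 87–106.
9. G. Godefroy, *Boundaries of a convex set and interpolation sets*, Math. Ann. **277** (1987), 173–184.
10. G. Godefroy and N. J. Kalton, *The ball topology and its applications*, Contemp. Math. **85** (1989), 195–237.
11. S. Graf, H. Luschgy and G. Pagès, *Optimal quantizers for Radon random vectors in a Banach space*, J. Approx. Theory **144** (2007), 27–53.
12. R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.
13. J. Lindenstrauss, *On projections with norm 1 – an example*, Proc. Amer. Math. Soc. **15** (1964), 403–406.
14. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
15. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.
16. E. Odell and H. P. Rosenthal, *A double-dual characterization of separable Banach spaces containing $\ell^1$*, Israel J. Math. **20** (1975), 375–384.
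17. S. Simons, *A convergence theorem with boundary*, Pacific J. Math. **40** (1972), 703–708.
18. L. Veselý, *Generalized centers of finite sets in Banach spaces*, Acta Math. Univ. Comenian. **66** (1997), 83–115.
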